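# A Guide-Policy Is Exponentially More Useful Than Its Data: The Stage Complexity of Jump-Start Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Jump-Start Reinforcement Learning (JSRL) hands control from a guide-policy to the learner at progressively earlier steps. We ask whether this curriculum is necessary, or whether one could log data from the guide once and then fine-tune online. We assume that the guide covers the states of an optimal policy and that the value class realizes the values of its own greedy policies. With horizon $H$ and $A$ actions, consider a learner that uses the guide in $K$ batches and otherwise interacts freely. We show that its minimax sample complexity lies between $(A/2)^{\lfloor (H-2)/(K+1)\rfloor}$ and $A^{\lceil H/(K+1)\rceil}$, up to polynomial factors. Hence every offline-to-online method needs exponentially many episodes on problems that JSRL solves with polynomially many, and a polynomial budget takes $\Theta(H/\log H)$ stages. The lower bound holds with coverage coefficient $2$ and a Bellman complete class. A second lower bound, $2^{\Omega(\sqrt{H/K})}/H^2$, holds even when the covered optimal policy is unique, belongs to the learner's class, and has action gap $1/H$.

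## 1. Introduction

A prior policy can assist reinforcement learning (RL) in two ways. It can generate a dataset, on which an agent is pre-trained before fine-tuning online. Or it can stay in the loop, bringing the agent to useful states throughout training. Uchendu et al. (2023) proposed JSRL as a method of the second kind and found that it often outperforms methods of the first kind.

Their theory shows that a guide covering the optimal policy's states reduces the sample complexity of $\epsilon$-greedy from exponential to polynomial. That result compares JSRL with a learner that has no guide. It leaves open whether the guide's data would have been enough, and whether the $H$ consecutive stages in the analysis are needed. Existing theory suggests that they are not: in tabular problems, a reference policy offers no minimax advantage over the better of offline and online learning (Xie et al., 2021b).

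We show that with function approximation the curriculum is unavoidable, and we determine how long it must be. Our lower bounds apply to all algorithms, with unlimited computation, and have three consequences.

- **A policy is worth more than its data.** A learner may design any dataset using the guide, continue with fully adaptive online RL, and have the guide label every state it has visited. It still needs about $(A/2)^{H/2}$ episodes on problems where JSRL needs polynomially many.
- **Learning from a guide is sequential.** With $n$ episodes, the learner must return to the guide $\Omega(H/\log_A(nH))$ times, each time with an updated policy. A backward curriculum attains this rate.
- **Ties between optimal actions are not the cause.** With a unique optimal policy and an action gap, $\Omega(H/\log^2(nH))$ stages are still needed.

## 2. Related Work

**Offline data combined with online RL.** Song et al. (2023) obtain polynomial sample complexity from Bellman completeness, single-policy coverage and low bilinear rank. Amortila et al. (2024) work under coverability and density-ratio realizability. Theorem 4.2 with $K=1$ shows that completeness and single-policy coverage alone do not suffice, even when every greedy policy has a realizable value.

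**Learning from one batch.** Xie et al. (2021a) show, in the discounted setting, that offline data suffices to compete with any covered policy in a class for which the critics are Bellman complete. Tkachuk et al. (2024) show that trajectory data suffices when all policies are covered and have linear values. Offline lower bounds are due to Zanette (2021), Foster et al. (2022), Jia et al. (2024) and Liu et al. (2026). The last is closest to our first construction: it shows that completeness and single-policy coverage are insufficient offline, using states that have equal values but are not equally safe to enter. These bounds concern one dataset. Ours allow many datasets and unrestricted online interaction.

**Limited adaptivity.** Huang et al. (2022) and Zhang et al. (2022) show that exploration from scratch takes nearly $H$ batches. In their linear and tabular settings, covering data removes the obstacle. Johnson et al. (2023) prove an $\Omega(\log\log d)$ batch lower bound with $d$ linear features. We know of no earlier bound polynomial in $H$ on the number of batches when a covering roll-in policy is provided.

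**Rolling in and resetting.** The guarantee for JSRL follows Policy Search by Dynamic Programming (PSDP; Bagnell et al., 2003). Krishnamurthy et al. (2025) and Li (2026) prove exponential lower bounds for learning with resets when the closure assumption of PSDP fails. We study problems on which PSDP succeeds. Our algorithm is a value-based variant of Li's BlockPSDP, and our main contribution is the lower bounds.

**Borrowed tools.** We use combination locks (Koenig and Simmons, 1993), the batch-by-batch argument for locks (Zhang et al., 2022), random state names (Sekhari et al., 2021; Foster et al., 2022) and reservoir sampling (Vitter, 1985). The hidden bit in our second construction is related to the replicator of Jia et al. (2024).

## 3. Preliminaries

We consider a Markov decision process (MDP) with horizon $H$, finite state sets $\mathcal S_1,\dots,\mathcal S_H$, and an action set $\mathcal A$ of size $A$. Rewards are nonnegative and sum to at most $1$. A policy $\pi$ has expected return $J(\pi)$, action values $Q_h^\pi$ and state distributions $d_h^\pi$. The guide-policy is $\pi^g$.

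The learner knows finite classes $\mathcal F_h$ of functions $\mathcal S_h\times\mathcal A\to[0,1]$, and we write $|\mathcal F|=\max_h|\mathcal F_h|$. Let $\Pi$ be the set of policies that, at each step $h$, are greedy for some $f\in\mathcal F_h$. Ties go to the action with the lowest index.

**Assumption 3.1 (Coverage).** Some optimal policy $\pi^\star$ satisfies $d_h^{\pi^\star}(s)\le C\,d_h^{\pi^g}(s)$ for all $h$ and $s$.

**Assumption 3.2 (Greedy realizability).** $Q_h^\pi\in\mathcal F_h$ for all $\pi\in\Pi$ and all $h$.

The first assumption is that of Uchendu et al., with the identity feature map. The second is what their backward induction needs when each step is learned by least squares.

We call $\mathcal F$ *Bellman complete* if, for all $h$, $\pi\in\Pi$ and $f\in\mathcal F_{h+1}$, the function
$$(s,a)\mapsto \mathbb E\big[r_h+f(s_{h+1},\pi(s_{h+1}))\mid s_h=s,\ a_h=a\big]$$
belongs to $\mathcal F_h$, where $f=0$ for $h=H$. Taking $\pi$ greedy for $f$ gives closure under the Bellman optimality operator.

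## 4. Jump-Starting in Stages

### 4.1 Rolling In $K$ Times

A *strategy* chooses actions from the history of the current episode. The *advice* at a state $s$ is the distribution $\pi^g(\cdot\mid s)$. A *guided* strategy sees the advice before each action, so it can pass control to and from the guide at will. An *unguided* strategy does not. After either kind of episode, the learner sees the trajectory and the advice at every visited state.

**Definition 4.1.** A *$K$-stage learner* runs at most $n$ episodes. At up to $K$ times of its choice, it opens a stage by writing down a list of guided strategies, using everything observed so far. Each guided episode runs the next unused strategy on the current list. Unguided episodes may be run at any time and chosen fully adaptively. The learner outputs a strategy $\hat\pi$, which may be guided.

Thus $K$ counts how often the behavior in guided episodes is refreshed. The case $K=1$ contains every method that collects data with the help of the guide and then continues online without it.

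### 4.2 Algorithm

Let $L=\lceil H/(K+1)\rceil$, and split $[H]$ into at most $K+1$ consecutive blocks of length at most $L$.

> **Algorithm 1: JSRL with $K$ stages**
>
> For each block $\{h_0,\dots,h_1\}$, from last to first:
>
> 1. For each $h$ in the block, collect a set $\mathcal D_h$ of $n_0$ episodes. Each follows $\pi^g$ before step $h_0$, acts uniformly in the block, and follows the learned policy $\pi^e$ after step $h_1$.
> 2. For $h=h_1,\dots,h_0$, keep the episodes of $\mathcal D_h$ with $a_t=\pi^e_t(s_t)$ for all $h<t\le h_1$. Fit $f_h\in\mathcal F_h$ to their returns from step $h$ by least squares, and let $\pi^e_h$ be greedy for $f_h$.
>
> Return $\pi^e$.

The block containing step $1$ does not use the guide, so this is a $K$-stage learner. Its output is unguided.

### 4.3 Theoretical Analysis

We address two questions. *Can any method replace the curriculum by a few batches of guide data? If not, how many stages does it need?*

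We start with the lower bounds. An *instance* is an MDP together with a guide. Each family below has common states, actions and value class, and is known to the learner.

**Theorem 4.2.** Let $A\ge4$ be even, $K\ge1$, $H\ge K+3$, and
$$1\le n\le \frac{(A/2)^{\lfloor (H-2)/(K+1)\rfloor}}{15H^2}.$$
There is a family of instances satisfying Assumptions 3.1 and 3.2, with $C=2$, $|\mathcal F|\le HA^H$ and $\mathcal F$ Bellman complete, such that every $K$-stage learner with $n$ episodes has $J(\pi^\star)-\mathbb E[J(\hat\pi)]\ge 1/4$ on some instance.

In this family the guide travels along a track, and leaving the track means entering a combination lock. For every policy in $\Pi$, the track and a fresh lock have exactly the same value. The value class therefore need not say which action stays on the track, and the learner cannot infer it from data. The learner has to find the combination instead. The guide can deliver it to any suffix of the lock, but a suffix yields reward only if all but $O(\log_A n)$ of its symbols are already known.

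Here the covered optimal policy lies outside $\Pi$ and is tied with an uncovered one. The next theorem removes both features.

**Theorem 4.3.** Let $K\ge1$, $\ell=\lfloor\sqrt{H/(6K+12)}\rfloor$ and $1\le n\le 2^\ell/H^2$. There is a family of instances satisfying Assumptions 3.1 and 3.2, with $A=4$, $C\le100H$ and $|\mathcal F|\le4^H$, such that:

1. Assumption 3.2 holds for every way of breaking ties, and $\pi^\star\in\Pi$.
2. At every state visited by $\pi^\star$, its action exceeds every other action in $Q^\star$-value by at least $1/H$.
3. Every $K$-stage learner with $n$ episodes has $J(\pi^\star)-\mathbb E[J(\hat\pi)]\ge1/4$ on some instance.

In this family the track is followed by playing the combination itself. The difficulty is that every wrong symbol must lose value, while the transitions between covered states must not reveal which symbols are wrong. We achieve this with a hidden bit that survives only $\ell$ consecutive correct symbols, and a visible register that audits one random symbol out of every $\ell$.

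The backward curriculum matches Theorem 4.2.

**Theorem 4.4.** Under Assumptions 3.1 and 3.2, Algorithm 1 returns a policy with $J(\pi^\star)-J(\pi^e)\le\varepsilon$, with probability at least $1-\delta$, using
$$O\!\left(\frac{C H^3 A^{\lceil H/(K+1)\rceil}}{\varepsilon^2}\log\frac{2H|\mathcal F|}{\delta}\right)$$
episodes. Coverage is needed only at the first step of each block.

The base of the exponential differs between Theorems 4.2 and 4.4 by a factor of $2$. Solving the three bounds for $K$ gives the number of stages.

**Corollary 4.5.** Fix $A=4$ and $\varepsilon=\delta=1/10$, and let $C$ and $\log|\mathcal F|$ be polynomial in $H$. A number of episodes polynomial in $H$ is attainable with $O(H/\log H)$ stages, and requires $\Omega(H/\log H)$ stages in the worst case. It requires $\Omega(H/\log^2H)$ stages even under properties 1 and 2 of Theorem 4.3.

The table summarizes the number of stages needed for a polynomial budget.

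| | Covered optimal policy in $\Pi$ | Any covered optimal policy |
|---|---|---|
| **Bellman complete** | $1$ (Xie et al., 2021a, discounted) | $\Theta(H/\log H)$ |
| **Greedy realizable only** | $\Omega(H/\log^2H)$ and $O(H/\log H)$ | $\Theta(H/\log H)$ |

Dropping either hypothesis of the one-batch guarantee raises the number of stages from one to nearly $H$. JSRL needs neither hypothesis.

Uchendu et al. also observe that random switching performs almost as well as a backward schedule. Our results agree with this. The lower bounds hold for every schedule. Algorithm 1 can draw its hand-over step at random and discard the episodes meant for other blocks, at the cost of a factor $O(K)$. What matters is how many times an updated policy is run from the guide's states.

## 5. Conclusion

Under coverage and greedy realizability, using a guide-policy in $K$ stages costs $A^{\Theta(H/K)}$ episodes, up to polynomial factors. A backward curriculum is essentially optimal, and no combination of logged data and online fine-tuning can replace it. The need for nearly $H$ stages persists when the optimal policy is unique, representable and separated by a gap.

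## 6. Limitations

Our lower bounds assume realizable values for greedy policies. They do not apply when the value of every policy is realizable, as in the regression oracle that Uchendu et al. assume for general function approximation. They use exponentially large state spaces and guides too complex to clone. If the guide can be cloned exactly, unguided episodes become as powerful as guided ones. With an action gap, we do not determine whether the exponent is $\sqrt{H/K}$ or $H/K$, which leaves one logarithmic factor in the number of stages. We report no experiments.

## A. Appendix

### A.1 Setup and Notation

Both hard families are indexed by a *key* $\theta=(\theta_1,\dots,\theta_H)$ and by a naming of states. The only reward is a binary one after step $H$. Certain states, called *track states*, carry a *label* from a finite set $\Lambda$.

Labels are hidden as follows. Let $N=20H(n+1)^2$, let $Y$ be a set of $|\Lambda|N$ names, and let $\sigma_h:\Lambda\times[N]\to Y$ be a bijection for each $h$. To enter a track state with visible part $w$ and label $\lambda$ at step $h$, the environment draws $\xi\in[N]$ uniformly and moves to $(w,\sigma_h(\lambda,\xi))$. Transitions, rewards and advice depend on a name only through its label. For fixed $(\theta,\sigma)$ this defines an MDP and a Markov guide.

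We draw $\theta$ and the maps $\sigma_h$ uniformly and independently. An *interaction* consists of the learner's episodes followed by one episode of its output. In the *masked* interaction, each displayed name is replaced by an independent uniform element of $Y$.

**Lemma A.1.** The real and masked interactions can be coupled to agree with probability at least $19/20$.

*Proof.* Reveal each $\sigma_h$ only as it is needed. If $\xi$ has not occurred before at step $h$, the real name is uniform among the names not yet used at that step, whatever the label is. So the interactions can be coupled until, at some step, a value of $\xi$ or a masked name repeats. There are at most $n+1$ visits to each step, so this has probability at most $H(n+1)^2/N=1/20$. ∎

A masked episode is a function of the strategy, the key and an independent random seed. A *simulator* is another function of the same arguments. For $O\subseteq[H]$, a bound holds *given $\theta_O$* if it holds for every value of $\theta_O$, with the other coordinates uniform.

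**Lemma A.2.** Let $\varnothing=O_0\subseteq O_1\subseteq\dots\subseteq O_K\subseteq[H]$ and $\beta>0$. Suppose that masked episodes have the following properties.

- **(S1)** For each $k\in[K]$ there is a simulator that reads only $\theta_{O_k}$. For every guided strategy, it disagrees with the episode with probability at most $\beta$ given $\theta_{O_{k-1}}$.
- **(S2)** There is a simulator that does not read $\theta$. For every unguided strategy, it disagrees with the episode with probability at most $\beta$ given $\theta_{O_K}$.
- **(S3)** Every guided strategy has expected reward at most $1/2+\beta$ given $\theta_{O_K}$.

If $(K+2)n\beta\le1/5$, then every $K$-stage learner with $n$ episodes has $\mathbb E[J(\hat\pi)]\le3/4$ on some instance.

*Proof.* Fix the learner's internal randomness. Assign independent seeds to the first $n$ positions of each list, to the $n$ possible unguided episodes, and to the final episode. Run the learner against the simulators, using simulator $k$ for the guided episodes of stage $k$.

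In this run, the list for stage $k$ depends on $\theta$ only through $\theta_{O_{k-1}}$, and it is independent of that stage's seeds. By (S1), each listed strategy, whether or not it is executed, produces a disagreement on its seed with probability at most $\beta$.

Each unguided strategy depends on $\theta$ only through $\theta_{O_K}$ and is independent of its own seed. By (S2), it too produces a disagreement with probability at most $\beta$. Hence, except with probability $(K+1)n\beta$, the simulated and masked runs coincide and have the same output.

The output of the simulated run depends on $\theta$ only through $\theta_{O_K}$, so (S3) applies to it. Together with Lemma A.1, this bounds the average of $\mathbb E[J(\hat\pi)]$ over instances by
$$\tfrac12+\beta+(K+1)n\beta+\tfrac1{20}\le\tfrac34.$$
Some instance does no better than the average. ∎

### A.2 Proof of Theorem 4.2

**The instances.** Let $m=A/2$ and $\rho=1/(mH)$. The first $m$ actions are *symbols* and the others are *routes*. The key lies in $[m]^H$.

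A track state has no visible part, and its label is a route $\kappa$. The episode starts on the track, with $\kappa$ uniform on the first two routes. At each later step, $\kappa$ is drawn afresh and is uniform on all $m$ routes.

A *lock state* $(i;a_i,\dots,a_{h-1})$ at step $h$ records an entry step $i$ and the actions taken since then. In a lock state, each action is appended to the record. From a track state at step $h$:

- route $\kappa$ leads to a track state;
- any other route leads to the empty lock $(h+1;\varnothing)$;
- a symbol $a$ leads to the lock $(h;a)$.

An episode that is on the track after step $H$ earns $1$. An episode that ends in $(i;a_i,\dots,a_H)$ earns $1$ with probability $\rho^{\#\{t\ge i:\,a_t\ne\theta_t\}}$.

The guide plays $\kappa$ at track states after step $1$, and the first route everywhere else.

**Coverage.** Let $\pi^\star$ play $\kappa$ on the track and $\theta_h$ in the lock. It has value $1$ and never leaves the track. After step $1$, the guide is on the track with probability $1/2$, with the same conditional state distribution. So $C=2$.

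**The value class.** For $\vartheta\in[m]^H$, define $\psi_{\vartheta,h}$ as follows.

- At a track state, $\psi_{\vartheta,h}(s,a)=1$ if $a$ is a route or $a=\vartheta_h$. It equals $\rho$ for every other symbol.
- At a lock state with entry step $i$, $\psi_{\vartheta,h}(s,a_h)=\rho^{\#\{t\in[i,h]:\,a_t\ne\vartheta_t\}}$.

Let
$$\mathcal F_h=\{\rho^j\psi_{\vartheta,h}:\vartheta\in[m]^H,\ 0\le j\le H-h\}.$$
Then $|\mathcal F|\le Hm^H$. Symbols win ties, so the greedy action for $\rho^j\psi_{\vartheta,h}$ is $\vartheta_h$ at every state. Thus $\Pi$ consists of the fixed symbol sequences $u\in[m]^H$.

Take $f=\rho^j\psi_{\vartheta,h+1}$ and $u\in\Pi$, and put $j'=j+\mathbf 1\{u_{h+1}\ne\vartheta_{h+1}\}$. Then $f(s',u_{h+1})$ equals $\rho^{j'}$ times one factor $\rho$ for each mismatch with $\vartheta$ recorded in $s'$. In particular, it equals $\rho^{j'}$ both on the track and in the empty lock. Its backup therefore does not depend on $\kappa$, and equals $\rho^{j'}\psi_{\vartheta,h}\in\mathcal F_h$.

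The mean reward at step $H$ is $\psi_{\theta,H}\in\mathcal F_H$. So $\mathcal F$ is Bellman complete, and Assumption 3.2 follows by backward induction.

**Hardness.** Let $L=\lfloor(H-2)/(K+1)\rfloor$, let $O_k$ be the last $kL$ steps, and let $\beta=3Hm^{-L}$. Steps $1,\dots,L+2$ lie outside $O_K$.

For a fixed strategy, the masked trajectory before the reward does not depend on $\theta$. Suppose it ends in a lock with entry step $i$, and let $T\subseteq\{i,\dots,H\}$. Averaged over a uniform $\theta_T$, its reward probability is at most
$$\Big(\frac{1+(m-1)\rho}{m}\Big)^{|T|}\le\Big(\frac{1+1/H}{m}\Big)^{|T|}\le e\,m^{-|T|}.\tag{1}$$

*(S1).* Simulator $k$ runs the episode, but reports reward $0$ if the entry step is at most $H-kL$. It reads only $\theta_{O_k}$. By (1) with $T=O_k\setminus O_{k-1}$, it errs with probability at most $em^{-L}\le\beta$.

*(S2).* This simulator runs the episode and always reports reward $0$. Define the entry step to be $\infty$ if the episode stays on the track. An entry step of at least $i$ requires playing $\kappa$ at steps $2,\dots,i-2$. For an unguided strategy, this has probability at most $m^{3-i}$.

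For each $i\le L+2$, apply (1) with $T=\{i,\dots,L+2\}$. The probability of entering at step $i$ and being rewarded is at most
$$m^{3-i}\cdot e\,m^{-(L+3-i)}=e\,m^{-L}.$$
An entry step of at least $L+3$ has probability at most $m^{-L}$. The total is at most $(eH+1)m^{-L}\le\beta$, since $H\ge4$.

*(S3).* The advice at step $1$ is constant, so any strategy has entry step at most $2$ with probability at least $1/2$. On that event, (1) with $T=\{2,\dots,L+2\}$ bounds the reward probability by $\beta$.

Finally, $K+2\le H$ and $n\le m^L/(15H^2)$ give $(K+2)n\beta\le1/5$. Lemma A.2 and $J(\pi^\star)=1$ complete the proof. ∎

### A.3 Proof of Theorem 4.3

The bound on $n$ implies $\ell\ge1$. We may assume $H=D\ell$ for an integer $D\ge6(K+2)\ell$. Otherwise, build the instance for the largest multiple of $\ell$ below $H$, and prepend steps with a single live state. At these steps, action $0$ proceeds, the other actions lead to a zero-reward sink, and the guide plays $0$. This preserves every claim.

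**The instances.** There are two symbols, $0$ and $1$, and two routes. The key lies in $\{0,1\}^H$. Divide the horizon into $D$ blocks of $\ell$ steps.

A track state has a visible *register* $w$ and a label $(z,\kappa)$. Here $z\in\{+,-\}$, and $\kappa$ is a uniform route drawn afresh at each step. The episode starts on the track. At the start of every block, the register is empty and $z=+$.

Suppose step $h$ is the $i$-th step of its block and the state is on the track. The transition has four parts.

1. The action produces a *token*. A symbol $a$ produces $(h,a)$. A route leads to an absorbing zero-reward sink with probability $1/H$. Otherwise it produces `stay` if it equals $\kappa$, and `leave` if it does not.
2. If the action is not $\theta_h$, then $z$ is redrawn uniformly.
3. The token overwrites the register with probability $1/i$.
4. If $i=\ell$, the episode meets a *gate*, which acts as follows.

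| Register at the gate | The episode stays on the track |
|---|---|
| `stay` | always |
| `leave` | never |
| $(t,\theta_t)$ | if and only if $z=+$ |
| $(t,1-\theta_t)$ | with probability $1/2$ |

An episode that leaves at gate $b$ enters a lock, which records $b$, the register and all later actions. A route played in a lock leads to the sink.

Let $x(w)=1$ if $w=(t,1-\theta_t)$ for some $t$, and $x(w)=0$ otherwise. For a symbol sequence $u$, define
$$g_b(u)=1-\frac{\#\{t\text{ in block }b:\ u_t\ne\theta_t\}}{4\ell},\qquad G_b(u)=\prod_{b'=b}^{D}g_{b'}(u),\qquad G_{D+1}=1.$$
Passing the last gate earns $1$. A lock with record $(b,w,u)$ earns $1$ with probability $(1-x(w)/2)\,G_{b+1}(u)$.

The guide plays a uniform symbol in block $1$. At later track states, it plays a uniform symbol with probability $1/D$ and plays $\kappa$ otherwise. Off the track it plays $0$.

**The value class.** Fix a symbol sequence $u$. We show by backward induction that its value on the track at the start of block $b$ is $G_b(u)$.

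At gate $b$, staying is worth $G_{b+1}(u)$ and leaving is worth $(1-x(w)/2)G_{b+1}(u)$. If $x(w)=0$, these are equal. If $x(w)=1$, each occurs with probability $1/2$. So the value at the gate is $(1-x(w)/4)G_{b+1}(u)$, whatever $z$ is.

Seen from the $i$-th step of the block, the register at the gate holds its current content with probability $(i-1)/\ell$. It holds the token of each remaining step with probability $1/\ell$. Hence, at a track state,
$$Q_h^u(s,a)=c(a)\left(1-\frac{(i-1)x(w)+\mathbf 1\{a=1-\theta_h\}+j}{4\ell}\right)G_{b+1}(u).\tag{2}$$
Here $j$ counts the mismatches of $u$ in block $b$ after step $h$, and $c(a)$ is $1$ for symbols and $1-1/H$ for routes. Taking $i=1$ and $a=u_h$ completes the induction.

In a lock, $Q^u_h(s,a)$ is $0$ for routes. For symbols, it is the reward probability of the record completed by $a$ and then $u$. At the sink it is $0$.

None of these expressions depends on names. Let $\mathcal F_h$ contain them for all sequences $u$ and all keys $\vartheta$ in place of $\theta$. Then $|\mathcal F|\le4^H$.

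At every state except the sink, the function built from $\vartheta$ has the unique maximizer $\vartheta_h$. So, however ties are broken, a greedy policy plays a fixed symbol sequence away from the sink. This proves Assumption 3.2.

The policy $\pi^\star$ that plays $\theta$ is greedy for its own action values, so it is optimal and belongs to $\Pi$. It stays on the track with $z=+$ and $x(w)=0$, and has value $1$. By (2), its gap at those states is $\min\{1/(4\ell),1/H\}=1/H$. This proves properties 1 and 2.

**Coverage.** Consider the $i$-th step of block $b$, with $i>1$. Under $\pi^\star$, we have $z=+$ and $w=(t,\theta_t)$, where $t$ is uniform among the $i-1$ earlier steps of the block. Fix such a $t$, and draw all coins in advance. The guide reaches the same $(w,z)$ if the following independent events occur.

- No sink coin fires. This has probability at least $(1-1/H)^H\ge1/4$.
- If $b>1$, the guide passes gate $1$. This has probability at least $1/2$.
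- In each of blocks $2,\dots,b-1$, the guide plays $\kappa$ at the last overwrite. This has probability at least $(1-1/D)^{D-1}\ge1/e$.
- In block $b$, the latest overwrite is at step $t$, the guide plays $\theta_t$ there, and $z=+$ now. This has probability at least $\frac1{i-1}\cdot\frac1{2D}\cdot\frac12$.

The second and fourth bounds use that $z$ is either still $+$ or a fresh fair coin. Under both policies, $\kappa$ and $\xi$ are uniform and independent of $(w,z)$. The density ratio is therefore at most $32eD\le100H$. For $i=1$, the first three events suffice.

**Blind episodes.** Say that an episode *solves* a block if all of its actions in that block agree with $\theta$. In a masked episode, $z$ is never displayed and is read only at the gate. If the block is not solved, $z$ is then a fresh fair coin.

A masked episode therefore has the following equivalent description. When the register holds a symbol token, a fair gate coin decides whether the episode stays, except that a solved block is always passed. We use this description from now on.

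The *blind* episode uses the same seed but omits the exception. Its trajectory before the reward does not depend on $\theta$. Put $L=6\ell$. We need three facts about a blind episode under a fixed strategy.

**(a)** It solves a block whose key symbols are uniform with probability at most $2^{-\ell}$.

**(b)** Suppose it leaves at gate $b$, and the key symbols of some $L$ later blocks are uniform. Then it is rewarded with probability at most $(7/8)^L\le2^{-\ell}$. This holds because the factors $g_{b'}$ of those blocks are independent with mean $7/8$.

**(c)** Suppose the strategy sees no information about $\kappa$ during a block. Then, conditional on the past, it passes that block's gate with probability at most $1/2$.

To prove (c), consider the event that the last overwrite occurs at the $i$-th step of the block. This event depends only on the overwrite coins from that step onward. So it is independent of the action at that step, of $\kappa$ at that step, and of the gate coin. On this event, passing requires either a route equal to $\kappa$, or a symbol and a favorable gate coin. This has probability at most $1/2$. Summing over $i$ proves (c).

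**Hardness.** Let $O_k$ be the steps of the last $kL$ blocks, and let $\beta=(D+1)2^{-\ell}$. Since $D\ge(K+2)L$, the first $2L$ blocks lie outside $O_K$.

*(S1).* Call the first $D-kL$ blocks *closed*. Simulator $k$ omits the exception in closed blocks, and reports reward $0$ if the episode leaves at a closed gate. It reads only $\theta_{O_k}$.

Suppose the blind episode solves no closed block. Then the masked, simulated and blind trajectories agree through the last closed gate. If they are on the track or in the sink at that point, the masked and simulated episodes follow the same rules from then on. If they are in a lock, all three trajectories agree to the end, and the simulator errs only if the lock pays.

Apply (a) to the closed blocks, and (b) to the $L$ blocks in $O_k\setminus O_{k-1}$. The error probability is at most $D2^{-\ell}+2^{-\ell}=\beta$.

*(S2).* This simulator runs the blind episode and reports reward $0$. It can err only if the blind episode does one of the following:

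- it solves one of the first $L$ blocks;
- it passes all of the first $L$ gates;
- it leaves at one of those gates and is rewarded.

Use (a), then (c), then (b) with blocks $L+1,\dots,2L$. The total probability is at most $L2^{-\ell}+2^{-L}+2^{-\ell}\le\beta$.

*(S3).* The advice in block $1$ does not depend on $\kappa$. A masked episode is rewarded only if the blind episode solves block $1$, passes gate $1$, or leaves at gate $1$ and is rewarded. By (a), (c) and (b), the probability is at most $1/2+2\cdot2^{-\ell}\le1/2+\beta$.

Finally, $K+2\le D/6$ and $D+1\le6D/5$ give
$$(K+2)n\beta\le nD^22^{-\ell}/5\le1/5.$$
Lemma A.2 proves property 3. ∎

### A.4 Proof of Theorem 4.4 and Corollary 4.5

We use the standard least-squares bound. Let $(x_i,y_i)_{i\le n_0}$ be i.i.d. with $y_i\in[0,1]$. Let $\mathcal G$ be a finite class of $[0,1]$-valued functions containing $g^\star(x)=\mathbb E[y\mid x]$. With probability at least $1-\delta$, the least-squares fit $\hat g$ satisfies
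$$\mathbb E(\hat g-g^\star)^2\le c\log(2|\mathcal G|/\delta)/n_0$$
for an absolute constant $c$. This follows from Bernstein's inequality and a union bound, because the excess loss of $g$ has mean $\mathbb E(g-g^\star)^2$ and variance at most four times that mean.

Fix a step $h$ in a block $\{h_0,\dots,h_1\}$. Condition on the data from earlier stages and on $\mathcal D_t$ for $h<t\le h_1$. This fixes $\pi^e_{h+1},\dots,\pi^e_H$ and leaves the episodes of $\mathcal D_h$ i.i.d.

Each episode is kept with probability $A^{-(h_1-h)}$. Conditional on being kept, it follows the guide before $h_0$, acts uniformly through step $h$, and follows $\pi^e$ afterward. Let $\nu_h$ be the law of $(s_h,a_h)$ in such an episode.

By Assumption 3.2, $Q_h^{\pi^e}\in\mathcal F_h$. Apply the least-squares bound with both predictions and returns multiplied by the indicator of being kept. Write $e_h=f_h-Q_h^{\pi^e}$ and $\iota=c\log(2H|\mathcal F|/\delta)$. With probability at least $1-\delta$, for all $h$,
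$$\mathbb E_{\nu_h}[e_h^2]\le A^{h_1-h}\,\iota/n_0.$$

Coverage at step $h_0$, followed by uniform actions, gives $d_h^{\pi^\star}(s)\le CA^{h-h_0+1}\nu_h(s,a)$ for every $s$ and $a$. Therefore
$$\mathbb E_{s\sim d_h^{\pi^\star}}\Big[\max_a e_h(s,a)^2\Big]\le CA^{L}\iota/n_0.$$

We now apply the performance difference lemma (Kakade and Langford, 2002), which is the equality below. Since $\pi^e_h$ is greedy for $f_h$, each summand is at most twice the expectation of $\max_a|e_h(s,a)|$. Thus
$$J(\pi^\star)-J(\pi^e)=\sum_{h=1}^H\mathbb E_{s\sim d_h^{\pi^\star}}\big[Q_h^{\pi^e}(s,\pi^\star)-Q_h^{\pi^e}(s,\pi^e)\big]\le2H\sqrt{CA^L\iota/n_0}.$$
Taking $n_0=\lceil4H^2CA^L\iota/\varepsilon^2\rceil$ makes this at most $\varepsilon$. The algorithm uses $Hn_0$ episodes, which proves Theorem 4.4.

For the upper bound in Corollary 4.5, take $K=\lceil H/\log_2H\rceil$, so that $A^L$ is polynomial in $H$. For the lower bounds, note that a learner succeeding with $\varepsilon=\delta=1/10$ has expected suboptimality less than $1/4$. Theorems 4.2 and 4.3 then give, respectively,
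$$K+1\ge\frac{H-2}{1+\log_{A/2}(15H^2n)}\qquad\text{and}\qquad K+2\ge\frac{H}{6\big(1+\log_2(H^2n)\big)^2}.$$
Substituting a budget $n$ polynomial in $H$ completes the proof. ∎
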